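\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Bias Correction for Bayes Risks of Convex Losses,\\ with Minimax Rates for the Squared Standard-deviatile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the bias in estimating a Bayes risk can be reduced without a model for the tail. The main example is the square of the adjusted standard-deviatile, the Bayes risk of the expectile at level $\tau$. First, we consider i.i.d.\ data and any nonnegative, coercive, integrable loss that is convex in one real parameter. We show that the excess risk of the Bayesian bootstrap, when finite, is a Hausdorff moment sequence after division by the sample size $n$. This gives extrapolation weights, the same for all such losses and distributions, that turn an excess risk of order $n^{-\alpha}$, $0<\alpha\le2$, into a nonnegative bias of order $n^{-2\alpha}$. Next, for $\tau\ge2/3$, we prove that the minimax relative bias for the squared deviatile over all distributions with finite variance has order $\min\{1,1/(n^2(1-\tau))\}$. No multiple of the sample value does better than order $\min\{1,1/(n(1-\tau))\}$. The smaller bias is paid for in variability, and it improves accuracy when many samples are averaged. For $N$ independently drawn risks with losses in $[0,1]$, each observed $n$ times, we find the minimax error for the portfolio mean of the squared deviatile up to absolute constants. Uniformly consistent estimation is possible exactly when $N\to\infty$ and $(1-\tau)\,n\min\{n,\log N\}\to\infty$.
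\end{abstract}

\section{Introduction}

Many risk measures are values or solutions of an expected loss minimization. For a random variable $X$ with distribution $F$ and a loss $L$, write
\[
R(x)=E[L(x,X)],\qquad \D(F)=\min_{x\in\R}R(x).
\]
The value $\D(F)$ is the \emph{Bayes risk}, and together with the minimizer it forms a Bayes pair \citep{FK21,EMWW21}. Such pairs include the deviation and the statistic of an expectation quadrangle \citep{RU13}. Fix a level $\tau\in[1/2,1)$ and put
\[
\kappa=\frac{\tau}{1-\tau}.
\]
The loss $\kappa(y-x)_++(y-x)_-$ is minimized by the Value-at-Risk, and its Bayes risk is the Expected Shortfall $\mathrm{ES}_\tau$ minus the mean. Its quadratic counterpart is $L_\tau(y-x)$, where
\[
L_\tau(u)=\kappa u_+^2+u_-^2 .
\]
This loss is minimized by the expectile $e_\tau$ of \citet{NP87}, and its Bayes risk is
\begin{equation}\label{dev}
\D_\tau(F)=\min_{x\in\R}E[L_\tau(X-x)]=dev_\tau^2(X).
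\end{equation}
Here $dev_\tau$ is the adjusted standard-deviatile, or deviatile, of \citet{CMY24}. The quantity $(1-\tau)\D_\tau$ is the $\tau$-variance of \citet{TBOH19} and the variantile of \citet{FK21}. At $\tau=1/2$, \eqref{dev} is the variance.

\citet{CMY24} estimate the deviatile from $n$ observations at intermediate levels, where $n(1-\tau)\to\infty$, and at extreme levels, where $n(1-\tau)$ has a finite limit. Like \citet{DGS18} for expectiles, they assume a second-order regularly varying tail and extrapolate with an estimated tail index. This leaves open how much the data say about such levels when no tail model is available.

An example shows the difficulty. Let $F_n$ be the empirical distribution and let $X$ be Bernoulli with parameter $p$. Then
\begin{equation}\label{bern}
\frac{E[\D_\tau(F_n)]}{\D_\tau(F)}\longrightarrow\frac{n-1}{n-1+\kappa}\quad(p\to0),\qquad
\frac{E[\D_\tau(F_n)]}{\D_\tau(F)}\longrightarrow\frac{n-1}{n-1+1/\kappa}\quad(p\to1).
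\end{equation}
For the variance the two limits agree, and Bessel's factor $n/(n-1)$ removes the bias. For $n=1000$ and $\tau=0.9996$, a pair used in the simulations of \citet{CMY24}, they are about $0.29$ and $1.00$. No constant factor corrects both. One might conclude that levels with $1-\tau$ of order $1/n$ are out of reach without assumptions on the tail.

We show that, as far as bias is concerned, the true boundary lies at $1-\tau$ of order $1/n^2$. The reason is a property of all convex losses in one parameter. Minimize the empirical loss of $j$ observations with independent exponential weights, as in the Bayesian bootstrap \citep{R81,NR94}, and let $\Delta_j$ be the expected excess risk. Theorem~\ref{rep} states that, whenever $\Delta_1$ is finite,
\[
\Delta_j=\int_{[0,1]}j\,t^{j-1}H(dt),\qquad j\ge1,
\]
for a positive measure $H$. The identity is exact and needs no differentiability of the loss or of $F$. The kernel $jt^{j-1}$ concentrates within $1/j$ of $t=1$, whereas a nonnegative polynomial of degree $n$ can concentrate within $1/n^2$. Hence a fixed linear combination of the risks at sample sizes up to $n$ behaves like the risk at sample size $n^2$ (Theorem~\ref{extra}).

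For the deviatile with $\tau\ge2/3$, the resulting estimator has relative bias at most a constant times $\kappa/n^2$ whenever $\kappa\le n^2$, for every nondegenerate distribution with finite variance. No estimator improves on this order (Theorem~\ref{bias}). The estimator is highly variable, and we do not claim that it is consistent from one sample at an extreme level. Its use lies in averages over many risks, where bias is the error that remains. For such averages and bounded losses, Theorem~\ref{panel} gives the minimax estimation error for all sample sizes and all $\tau\ge2/3$.

The expectation of any statistic is a polynomial in $F$ \citep{H46}, so bias reduction is a problem of polynomial approximation. The jackknife and the bootstrap exploit smoothness of the functional \citep{JH20,K22}; see \citet{KH07} for their use with risk measures. The functional $\D_\tau$ is not twice differentiable along mixtures. For nonsmooth functionals of Gaussian, Poisson or binomial parameters, sharp rates come from best polynomial approximation and moment matching \citep{LNS99,CL11,JVHW15,WY16}. Logarithmic gains in effective sample size also appear in \citet{OSW16} and \citet{VKVK19}. Our lower bounds use the moment matching method of these papers. Their upper bounds rely on functionals that are sums of functions of scalar parameters. The deviatile is not of this form, and here the distribution, its location and its scale are all unknown.

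Three further ideas come from elsewhere. Lemma~\ref{walk} is a discrete-time form of a property of Wiener--Hopf factors proved by \citet{Kw19}, who extended work of \citet{Ro83}; we include a short direct proof. Chebyshev weights for moment sequences are used by \citet{CRZ00} to accelerate series. The gain from $n$ to $n^2$ also occurs in quantum mean estimation, and the rank-one perturbation argument of \citet{KO23} suggested our construction. To our knowledge, the representation of the excess risk, the estimator and the minimax rates are new.

Section~\ref{prelim} fixes notation and recalls two classical facts. Section~\ref{general} treats general convex losses. Section~\ref{est} contains the results for the deviatile, first for one sample and then for many. Section~\ref{concl} concludes, and the proofs are in the Appendix.

\section{Preliminaries on the Bayesian Bootstrap and Moment Sequences}\label{prelim}

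The letters $C$ and $c$ denote positive absolute constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The variables $X,X_0,X_1,\dots$ are i.i.d.\ with distribution $F$. The variables $Z_0,Z_1,\dots$ are i.i.d.\ standard exponential and independent of the data.

\begin{definition}
A Borel function $L:\R\times\R\to[0,\infty)$ is a \emph{convex loss for $F$} if $x\mapsto L(x,y)$ is convex and tends to infinity as $|x|\to\infty$ for every $y$, and $R(x)=E[L(x,X)]$ is finite for every $x$.
\end{definition}

By Fatou's lemma, $R(x)\to\infty$ as $|x|\to\infty$, so the minimum $\D(F)$ is attained.

\begin{definition}
For $j\ge1$, the \emph{Bayesian bootstrap minimizer} $\xi_j$ is the smallest minimizer of $x\mapsto\sum_{i=1}^jZ_iL(x,X_i)$. Its \emph{excess risk} is $\Delta_j=E[R(\xi_j)]-\D(F)$.
\end{definition}

The first fact we need is Hausdorff's moment theorem \citep[Chapter III]{W41}. A real sequence $(a_j)_{j\ge1}$ has the form $a_j=\int t^{j-1}H(dt)$, with $H$ a finite positive measure on $[0,1]$, if and only if $\sum_jb_ja_j\ge0$ for every polynomial $\sum_jb_jt^{j-1}$ that is nonnegative on $[0,1]$.

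The second is the Nevanlinna representation \citep[Chapter II]{D74}. A function $\Psi$ that is analytic on $\{\im z>0\}$ with $\im\Psi\ge0$ can be written in exactly one way as
\begin{equation}\label{nev}
\Psi(z)=a+bz+\int_\R\Big(\frac1{x-z}-\frac{x}{1+x^2}\Big)\nu(dx),
\end{equation}
where $a\in\R$, $b\ge0$, and $\nu$ is a positive measure with $\int(1+x^2)^{-1}\nu(dx)<\infty$.

\section{Representation and Extrapolation of the Excess Risk}\label{general}

By convexity, the position of $\xi_j$ relative to a fixed point is decided by the sign of a weighted sum. The starting point is therefore a statement about such signs.

\begin{lemma}\label{walk}
Let $W_1,W_2,\dots$ be i.i.d.\ real random variables, independent of $(Z_i)$. There is a measurable function $\vartheta:[0,1]\to[0,1]$ such that
\[
\Pr\Big(\sum_{i=1}^jZ_iW_i>0\Big)=\int_0^1j\,t^{j-1}\vartheta(t)\,dt,\qquad j\ge1 .
\]
\end{lemma}

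The lemma fails with equal weights. For symmetric signs $W_i$, the unweighted probabilities divided by $j$ begin with $1/2,1/8,1/6$, while a moment sequence on $[0,1]$ cannot increase.

\begin{theorem}\label{rep}
Let $L$ be a convex loss for $F$ with $\Delta_1<\infty$. There is a finite positive measure $H$ on $[0,1]$ such that
\[
\Delta_j=\int_{[0,1]}j\,t^{j-1}H(dt),\qquad j\ge1 .
\]
\end{theorem}

For squared loss, $\Delta_j=2\Var(X)/(j+1)$ and $H(dt)=2\Var(X)(1-t)\,dt$. In general $H$ is unknown, and only its positivity will be used.

We now define the weights. For an integer $d\ge1$, put $r=\lceil d/4\rceil$ and
\begin{equation}\label{kernel}
K_d(t)=\frac1{I_r}\Big\{4^{r-1}\prod_{l=1}^{r-1}\Big(t-\cos^2\frac{l\pi}{r}\Big)\Big\}^4=\sum_{i=1}^d\lambda_i\,i\,t^{i-1},
\end{equation}
where $I_r$ makes $\int_0^1K_d=1$. The degree is $4(r-1)\le d-1$, so the second equality defines $\lambda_1,\dots,\lambda_d$, and these sum to one. At $t=\cos^2\theta$ we have $K_d(t)=I_r^{-1}(\sin r\theta/\sin\theta)^8$, which is a Jackson-type kernel.

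Given $n\ge2$ observations, let $n_1=\lfloor n/2\rfloor$, choose $d\in\{1,\dots,n_1\}$ and put $m=\lfloor n_1/d\rfloor$. We compute minimizers on the first half of the sample and evaluate them on the second half:
\begin{equation}\label{estimator}
\widehat\D_{n,d}=\sum_{i=1}^d\lambda_i\,\widehat R(\xi_{im}),\qquad
\widehat R(x)=\frac1{n-n_1}\sum_{l=n_1+1}^nL(x,X_l).
\end{equation}
Averaging over the $Z_i$ and over orderings of the data removes the randomization. It keeps the mean and does not increase the first two absolute moments, so all bounds below also hold for the averaged version.

\begin{theorem}\label{extra}
Let $L$ be a convex loss for $F$ with $\Delta_1<\infty$. Then $\sum_i|\lambda_i|\le8^d$ and
\[
0\le E[\widehat\D_{n,d}]-\D(F)\le C\max_{1\le i\le d^2}\Big(\frac{i}{d^2}\Big)^2\Delta_{im}.
\]
In particular, if $\Delta_j\le Aj^{-\alpha}$ for all $j$, where $0<\alpha\le2$, then the bias is at most $CA(nd)^{-\alpha}$. For $d=n_1$ it is at most $CAn^{-2\alpha}$.
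\end{theorem}

Thus $d$ multiplies the effective sample size. Although the weights have both signs, the estimator never understates the Bayes risk on average. As a first illustration, consider the Expected Shortfall.

\begin{corollary}\label{es}
Let $\tau\ge2/3$, $E|X|<\infty$ and $L(x,y)=\kappa(y-x)_++(y-x)_-$, so that $\D(F)=\mathrm{ES}_\tau(X)-E[X]$. With $\eta=\kappa/(nd)$,
\[
0\le E[\widehat\D_{n,d}]-\D(F)\le C(\sqrt\eta+\eta)\,\D(F).
\]
\end{corollary}

The Expected Shortfall is a distortion risk measure, so it could also be handled by approximating its distortion function with a polynomial. The deviatile offers no such shortcut.

\section{Estimation of the Deviatile}\label{est}

In this section the loss is $L(x,y)=L_\tau(y-x)$ and all distributions have finite variance. An estimator may use independent auxiliary randomness, and it must be integrable under every distribution considered.

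\subsection{One sample}

\subsubsection{The sample value}

We first record what the usual estimator achieves. The next result is the analogue of Bessel's correction.

\begin{proposition}\label{bessel}
Let $\tau\ge1/2$ and $n\ge2$. For every $F$ with finite variance,
\[
\frac{n-1}{n-1+\kappa}\,\D_\tau(F)\le E[\D_\tau(F_n)]\le\D_\tau(F),
\]
and the constant on the left is best possible. Every constant multiple of $\D_\tau(F_n)$ has worst-case relative bias at least
\[
\frac{\kappa-1/\kappa}{2(n-1)+\kappa+1/\kappa}.
\]
\end{proposition}

For $\tau\ge2/3$ the last expression has order $\min\{1,\kappa/n\}$. It tends to zero only at intermediate or fixed levels.

\subsubsection{The extrapolated estimator}

To apply Theorem~\ref{extra} we need a distribution-free bound on the excess risk.

\begin{lemma}\label{curve}
For $\tau\ge1/2$, $j\ge1$ and every $F$ with finite variance,
\[
E[R(\xi_j)]\le\Big(1+\frac{4\kappa}{j}\Big)^2\D_\tau(F).
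\]
\end{lemma}

\begin{theorem}\label{upper}
Let $\tau\ge1/2$, $n\ge2$, $1\le d\le n_1$ and $\eta=\kappa/(nd)$. For every $F$ with finite variance,
\[
\D_\tau(F)\le E[\widehat\D_{n,d}]\le\{1+C(\eta+\eta^2)\}\D_\tau(F),\qquad
E|\widehat\D_{n,d}|\le8^d\Big(1+\frac{4\kappa}m\Big)^2\D_\tau(F).
\]
\end{theorem}

Consider an extreme level, at which $n(1-\tau)$ has a positive finite limit. Then any prescribed relative bias is reached with a value of $d$ that does not grow with $n$. The next theorem shows that the largest choice, $d=n_1$, is optimal in order whenever $\kappa\le n^2$. Define the minimax relative bias
\[
b_n(\tau)=\inf_T\ \sup_F\ \frac{|E[T]-\D_\tau(F)|}{\D_\tau(F)},
\]
where $T$ ranges over estimators based on $n$ observations and $F$ over nondegenerate distributions with finite variance.

\begin{theorem}\label{bias}
For all $\tau\in[2/3,1)$ and $n\ge2$,
\[
b_n(\tau)\asymp\min\Big\{1,\frac1{n^2(1-\tau)}\Big\}.
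\]
The lower bound already holds for distributions on three fixed points.
\end{theorem}

\begin{remark}
As with the variance, the square is the right object here. For a Bernoulli variable, $dev_\tau\sim\sqrt{\kappa p}$ as $p\to0$, whereas $E[T]$ is a polynomial in $p$. Every estimator of $dev_\tau$ itself therefore has worst-case relative bias at least one.
\end{remark}

\subsection{Many samples}

We now take the setting of credibility theory \citep{B67}. Distributions $F^{(1)},\dots,F^{(N)}$ are drawn independently from an unknown law $\Pi$. Given these, we observe an i.i.d.\ sample of size $n$ from each, independently across risks. The target is
\[
\overline\D_\tau(\Pi)=\int\D_\tau(F)\,\Pi(dF).
\]
At $\tau=1/2$ this is the expected process variance. The samples cannot be pooled, because the risks may differ arbitrarily.

Let $\widehat\D_{n,d,N}$ be the average of the $N$ estimators \eqref{estimator}. Suppose that $\overline\D_\tau(\Pi)$ is finite. By Theorem~\ref{upper} and the strong law of large numbers, $\widehat\D_{n,d,N}$ converges as $N\to\infty$ to a limit between $\overline\D_\tau(\Pi)$ and $\{1+C(\eta+\eta^2)\}\overline\D_\tau(\Pi)$. To obtain a rate, we restrict attention to bounded losses. Put
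\[
r_{n,N}(\tau)=\inf_T\ \sup_\Pi\ E\big|T-\overline\D_\tau(\Pi)\big|,
\]
where $T$ is any estimator based on all $nN$ observations and $\Pi$ is any law on the distributions on $[0,1]$. For such distributions $0\le\D_\tau(F)\le1$.

\begin{theorem}\label{panel}
For all $\tau\in[2/3,1)$, $n\ge2$ and $N\ge3$,
\[
r_{n,N}(\tau)\asymp\min\Big\{1,\ \frac1{(1-\tau)\,n\min\{n,\log N\}}+\frac1{\sqrt N}\Big\}.
\]
The rate is attained by $\widehat\D_{n,d,N}$ truncated to $[0,1]$, with
\begin{equation}\label{choice}
d=\max\big\{1,\ \min\{n_1,\lfloor(\log N)/25\rfloor\}\big\}.
\end{equation}
\end{theorem}

Hence $r_{n,N}(\tau)\to0$ if and only if $N\to\infty$ and $(1-\tau)n\min\{n,\log N\}\to\infty$. At an extreme level, where $n\to\infty$ and $n(1-\tau)$ has a positive finite limit, any $N\to\infty$ suffices. The tuning \eqref{choice} depends only on $n$ and $N$.

\section{Conclusion}\label{concl}

For a convex loss in one parameter, the excess risk of the Bayesian bootstrap is a positive mixture of the sequences $jt^{j-1}$. This allows one set of weights to extrapolate from $n$ observations to an effective sample size of order $n^2$. For the squared deviatile with $\tau\ge2/3$, the method attains the minimax relative bias over distributions with finite variance. For portfolio means of bounded risks, it attains the minimax estimation error.

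The rates are sharp up to constants, which we have not optimized, and we have not studied numerical performance. The estimator can be negative, and our bound on its size grows exponentially in $d$. Independence within each sample and a one-dimensional minimizer are used throughout. We do not know whether Theorem~\ref{rep} has an analogue for serially dependent data or for regression.

\section*{Appendix}

We write $\Log$ for the principal logarithm. For the deviatile, let $\psi(u)=\kappa u_+-u_-$. Then $E[\psi(X-e_\tau)]=0$, $u\psi(u)=L_\tau(u)$ and $\psi(u)^2\le\kappa L_\tau(u)$. Since $\kappa\ge1$, we also have $\Var(X)\le\D_\tau(F)$.

\begin{proof}[Proof of Lemma \ref{walk}]
Write $S_j=\sum_{i\le j}Z_iW_i$. Assume first that $W_1$ takes finitely many distinct nonzero values $w_l$, with probabilities $p_l>0$. Put
\[
\varphi(u)=\sum_l\frac{p_l}{1-uw_l},\qquad \Phi_\pm(z)=\sum_{j\ge1}\frac{z^j}{j}\Pr(\pm S_j>0),\quad|z|<1 .
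\]
For imaginary $u$ we have $\varphi(u)^j=E[e^{uS_j}]$. Since $S_j\ne0$ almost surely, $\Phi_+(z)+\Phi_-(z)=-\Log(1-z)$.

\emph{Step 1: a formula for small $z$.} The function
\[
P_z(u)=(1-z\varphi(u))\prod_l(u-1/w_l)
\]
is a monic polynomial in $u$. For small $|z|$, the implicit function theorem shows that its roots are
\begin{equation}\label{roots}
u_l(z)=\frac{1-p_lz+O(z^2)}{w_l}.
\end{equation}
Fix such a $z$ and define
\[
f_\pm(u)=\sum_{j\ge1}\frac{z^j}{j}E\big[e^{uS_j};\,\pm S_j>0\big],\qquad
g_\pm(u)=-\sum_{l:\,\pm w_l>0}\Log\frac{u-u_l(z)}{u-1/w_l}.
\]
The functions $f_+$ and $g_+$ are bounded and continuous on $\{\re u\le0\}$, analytic in its interior, and tend to $0$ as $u\to-\infty$. The same holds for $f_-$ and $g_-$ on $\{\re u\ge0\}$ as $u\to+\infty$. On the imaginary axis, both $f_++f_-$ and $g_++g_-$ equal $-\Log(1-z\varphi(u))$. Hence $f_+-g_+$ and $g_--f_-$ join to a bounded entire function, which vanishes by Liouville's theorem. Taking $u=0$ gives
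\begin{equation}\label{small}
\Phi_\pm(z)=-\sum_{l:\,\pm w_l>0}\Log\big(w_lu_l(z)\big).
\end{equation}

\emph{Step 2: continuation to the upper half-plane.} Let $\im z>0$. Then $P_z$ has no real root. Indeed, $\varphi$ is real on the real line away from its poles, so it cannot equal $1/z$ there. At a pole,
\[
P_z(1/w_l)=\frac{zp_l}{w_l}\prod_{k\ne l}\Big(\frac1{w_l}-\frac1{w_k}\Big)\ne0 .
\]
Summing over the roots $u$ of $P_z$ with multiplicity, define
\[
\Psi_+(z)=-\sum_{\im u<0}\Log u-\sum_{w_l>0}\log w_l,\qquad
\Psi_-(z)=-\sum_{\im u>0}\Log(-u)-\sum_{w_l<0}\log|w_l| .
\]
No root crosses the real line, so both functions are analytic on $\{\im z>0\}$ by the residue theorem. Every principal logarithm here is taken at a point of the lower half-plane, so $\im\Psi_\pm\ge0$.

For $z=iy$ with small $y>0$, \eqref{roots} shows that $\im u_l(z)$ has the sign of $-w_l$. By \eqref{small}, $\Psi_\pm(z)=\Phi_\pm(z)$ for these $z$. The identity theorem gives $\Psi_\pm=\Phi_\pm$ on the upper half of the unit disk, and
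\[
\Psi_+(z)+\Psi_-(z)=-\Log(1-z)=\int_1^\infty\Big(\frac1{x-z}-\frac1x\Big)dx,\qquad \im z>0 .
\]

\emph{Step 3: the representation.} By uniqueness in \eqref{nev}, the linear terms of $\Psi_\pm$ vanish and their measures add up to Lebesgue measure on $(1,\infty)$. Hence there are a real number $a$ and a measurable $\vartheta$ with values in $[0,1]$ such that
\[
\Psi_+(z)=a+\int_1^\infty\Big(\frac1{x-z}-\frac1x\Big)\vartheta(1/x)\,dx .
\]
Comparing coefficients of $z^j$, $j\ge1$, gives $\Pr(S_j>0)/j=\int_0^1t^{j-1}\vartheta(t)\,dt$.

\emph{Step 4: general distributions.} Choose Borel functions $h_k$ with finitely many values, none of them zero, such that $h_k(w)\to w$ for every $w$ and $h_k(0)<0$. Then
\[
1\Big\{\sum_{i\le j}Z_ih_k(W_i)>0\Big\}\longrightarrow1\{S_j>0\}\quad\text{almost surely.}
\]
Indeed, both sides vanish if $W_1=\dots=W_j=0$, and otherwise $S_j\ne0$ almost surely. The corresponding functions $\vartheta_k$ have a subsequence that converges weakly in $L^2[0,1]$. Its limit takes values in $[0,1]$ and has the required moments.
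\end{proof}

\begin{proof}[Proof of Theorem \ref{rep}]
Let $V(x,y)$ be minus the right derivative of $L(\cdot,y)$ at $x$. Since $\xi_j$ is the smallest minimizer of a convex function,
\[
\xi_j>x\quad\Longleftrightarrow\quad\sum_{i=1}^jZ_iV(x,X_i)>0 .
\]
Let $x^*$ minimize $R$. Put $q_j(x)=\Pr(\xi_j>x)$ for $x\ge x^*$ and $q_j(x)=\Pr(\xi_j\le x)$ for $x<x^*$. We write the excess risk as an integral over thresholds, as in the mixture representations of \citet{EGJK16}. By $R(\xi_j)-R(x^*)=\int_{x^*}^{\xi_j}R'(x)\,dx$ and Tonelli's theorem,
\begin{equation}\label{mix}
\Delta_j=\int_\R|R'(x)|\,q_j(x)\,dx .
\end{equation}
For each fixed $x$, Lemma~\ref{walk} shows that $q_j(x)/j$ is a Hausdorff moment sequence, with density $\vartheta$ or $1-\vartheta$. In particular $q_j(x)\le jq_1(x)$, so every $\Delta_j$ is finite. If $\sum_jb_jt^{j-1}$ is a polynomial that is nonnegative on $[0,1]$, then $\sum_jb_jq_j(x)/j\ge0$ for every $x$. By \eqref{mix}, $\sum_jb_j\Delta_j/j\ge0$. Hausdorff's theorem completes the proof.
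\end{proof}

\begin{proof}[Proof of Theorem \ref{extra}]
We first bound the kernel. Write $t=\cos^2\theta$ with $\theta\in[0,\pi/2]$. If $1-t\le r^{-2}$, then $\theta\le\pi/(2r)$ and $\sin r\theta/\sin\theta\ge2r/\pi$. Therefore $I_r\ge(2/\pi)^8r^6$. Together with $I_1=1$, this gives $I_r\ge1$ for all $r$. By the product form in \eqref{kernel}, the absolute values of the coefficients of $K_d$ sum to at most $8^{4(r-1)}\le8^d$. Hence $\sum_i|\lambda_i|\le8^d$. Moreover, $(\sin r\theta/\sin\theta)^2\le\min\{r^2,(1-t)^{-1}\}$ and $d/4\le r\le d$, so
\begin{equation}\label{Kbound}
0\le K_d(t)\le Cd^2\min\big\{1,(d^2(1-t))^{-4}\big\}\le Cd^2\sum_{l\ge0}2^{-4l}\,1\{1-t\le2^l/d^2\}.
\end{equation}

Let $H_m$ be the image of the measure $mt^{m-1}H(dt)$ under $t\mapsto t^m$. By Theorem~\ref{rep}, $\Delta_{im}=\int it^{i-1}H_m(dt)$ for all $i\ge1$. The two halves of the sample are independent and $\sum_i\lambda_i=1$, so
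\[
E[\widehat\D_{n,d}]-\D(F)=\sum_{i=1}^d\lambda_i\Delta_{im}=\int K_d\,dH_m\ge0 .
\]

Put $a=\max_{i\le d^2}(i/d^2)^2\Delta_{im}$. For $s\in[d^{-2},1]$, let $i=\lfloor1/s\rfloor$, so that $1/(2s)\le i\le d^2$. On $\{1-t\le s\}$ we have $t^{i-1}\ge(1-1/i)^{i-1}\ge1/3$. Hence
\[
H_m\{1-t\le s\}\le\frac{3\Delta_{im}}{i}\le\frac{3ad^4}{i^3}\le24\,ad^4s^3 .
\]
The resulting bound extends to $s>1$. Inserting it into \eqref{Kbound} gives
\[
\int K_d\,dH_m\le Ca\sum_{l\ge0}2^{-l}\le Ca .
\]
If $\Delta_j\le Aj^{-\alpha}$ with $\alpha\le2$, then $a\le A(md^2)^{-\alpha}$. Finally, $md\ge n_1/2\ge n/6$ and $n_1\ge n/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{es}]
Let $p=p(x)=\Pr(X>x)$ and $g=(\kappa+1)p$. Then $\D(F)=\int\min\{\kappa p,1-p\}\,dx$ and $|R'(x)|=|g-1|$ for almost every $x$. The variable $V(x,X)$ equals $\kappa$ with probability $p$ and $-1$ otherwise. The weighted mean $\sum_{i\le j}Z_iV(x,X_i)/\sum_{i\le j}Z_i$ has expectation $g-1$ and variance
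\[
v=\frac{2(\kappa+1)g(1-p)}{j+1}.
\]
By Chebyshev's inequality, the integrand in \eqref{mix} is at most $\min\{\sqrt v,\,v/|g-1|\}$.

If $g\le1/2$, then $v/|g-1|\le C(\kappa/j)\kappa p$. If $g\ge2$, then $v/|g-1|\le C(\kappa/j)(1-p)$. In each of these cases, the last factor is $\min\{\kappa p,1-p\}$. In the remaining case, $\sqrt v\le C\sqrt{\kappa/j}$ and $\min\{\kappa p,1-p\}\ge1/3$, because $\kappa\ge2$. Thus $\Delta_j\le C(\sqrt{\kappa/j}+\kappa/j)\D(F)$, and Theorem~\ref{extra} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bessel}]
The upper bound follows by evaluating the empirical loss at $e_\tau$. For the lower bound, let $L^\circ(g)=g_+^2/\kappa+g_-^2$. Then
\[
L_\tau(u)\ge2gu-L^\circ(g),\qquad L^\circ(\psi(u))=L_\tau(u),\qquad L^\circ(g+h)\le L^\circ(g)+(L^\circ)'(g)h+h^2 .
\]
Put $u_i=X_i-e_\tau$, and let $\zeta_i$ be the average of the $\psi(u_l)$ over $l\ne i$. For $a>0$, set $g_i=a(\psi(u_i)-\zeta_i)$. Since $\sum_ig_i=0$, we have for every $x$
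\[
\sum_{i=1}^nL_\tau(X_i-x)\ge\sum_{i=1}^n\{2g_iu_i-L^\circ(g_i)\}.
\]
The variable $\zeta_i$ is centered and independent of $u_i$, and $E[\zeta_i^2]\le\kappa\D_\tau(F)/(n-1)$. Minimizing over $x$ and taking expectations gives
\[
E[\D_\tau(F_n)]\ge\Big\{2a-a^2\Big(1+\frac\kappa{n-1}\Big)\Big\}\D_\tau(F).
\]
Now take $a=(n-1)/(n-1+\kappa)$.

For the Bernoulli distribution, $\D_\tau(F)=\kappa p(1-p)/(\kappa p+1-p)$. As $p\to0$ or $p\to1$, only samples with exactly one exceptional observation contribute to first order, which gives \eqref{bern}. This proves sharpness. If $a_1\le a_2$ are the two limits in \eqref{bern}, then $\max_i|ba_i-1|\ge(a_2-a_1)/(a_2+a_1)$ for every real $b$. This is the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{curve}]
For $j=1$ we have $\xi_1=X_1$ and $E[R(\xi_1)]=(\kappa+1)\Var(X)\le(\kappa+1)\D_\tau(F)$. For $j\ge2$ we use a leave-one-out stability argument, in the manner of \citet{BE02}. Let $\xi'$ minimize $\sum_{i=0}^jZ_iL_\tau(X_i-x)$, and put $G=\sum_{i=1}^jZ_i$.

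The function $x\mapsto\sum_{i=1}^jZ_i\psi(X_i-x)$ decreases with slope at most $-G$. It equals $0$ at $\xi_j$ and $-Z_0\psi(X_0-\xi')$ at $\xi'$. Hence $\xi'-\xi_j$ has the sign of $X_0-\xi'$, and $G|\xi'-\xi_j|\le\kappa Z_0|X_0-\xi'|$. It follows that
\begin{equation}\label{stab}
L_\tau(X_0-\xi_j)\le\Big(1+\frac{\kappa Z_0}{G}\Big)^2L_\tau(X_0-\xi').
\end{equation}
Let $B_i=Z_i/(Z_0+G)$. By exchangeability and the optimality of $\xi'$,
\[
(j+1)E[B_0L_\tau(X_0-\xi')]=E\Big[\sum_{i=0}^jB_iL_\tau(X_i-\xi')\Big]\le E\Big[\sum_{i=0}^jB_iL_\tau(X_i-e_\tau)\Big]=\D_\tau(F).
\]
The minimizer $\xi_j$ depends on the weights only through $(Z_i/G)_{1\le i\le j}$. Therefore $(X_0,\xi_j)$ is independent of $(Z_0,G)$, and \eqref{stab} yields
\[
\D_\tau(F)\ge E[R(\xi_j)]\cdot(j+1)E\Big[B_0\Big(1+\frac{\kappa B_0}{1-B_0}\Big)^{-2}\Big].
\]
The variable $B_0$ is $\mathrm{Beta}(1,j)$. Reweighting by $(j+1)B_0$ makes it $\mathrm{Beta}(2,j)$, and under this law $B_0/(1-B_0)$ has mean $2/(j-1)\le4/j$. Jensen's inequality finishes the proof.
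\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemma~\ref{curve},
\begin{equation}\label{delta}
\Delta_j\le\Big(\frac{8\kappa}{j}+\frac{16\kappa^2}{j^2}\Big)\D_\tau(F).
\end{equation}
Apply Theorem~\ref{extra} and use $md^2\ge nd/6$. The second assertion follows from $E|\widehat\D_{n,d}|\le\sum_i|\lambda_i|\,E[R(\xi_{im})]$.
\end{proof}

Both lower bounds rest on the next lemma. For a law $\Pi$ on distributions, let $P_\Pi=\int F^{\otimes n}\,\Pi(dF)$ be the law of one sample. We write $\mathrm{TV}$ for the total variation distance.

\begin{lemma}\label{priors}
There is an absolute constant $C_0\ge2$ with the following property. For $\kappa\ge2$, $n\ge2$ and $\Omega\ge C_0\sqrt\kappa$, there are laws $\Pi_0,\Pi_1$ on the nondegenerate distributions on $\{0,1/2,1\}$ such that
\[
|\overline\D_\tau(\Pi_1)-\overline\D_\tau(\Pi_0)|\ge\frac{c\kappa}{\Omega^2},\qquad
\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\le C\exp\Big(-\frac{\Omega^2}{32n}\Big).
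\]
If also $\Omega\ge2n$, then $P_{\Pi_0}=P_{\Pi_1}$.
\end{lemma}

\begin{proof}
We work on $\{-1,0,1\}$. The map $x\mapsto(x+1)/2$ then divides $\D_\tau$ by $4$.

\emph{Step 1: a jump in the second derivative.} Let $Q_p$ give mass $p$ to $1$ and mass $(1-p)/2$ to each of $0$ and $-1$. Put $p_0=1/(2\kappa+1)\le1/5$. Under $Q_p$,
\[
R(0)=\kappa p+\frac{1-p}2,\qquad \mu:=E[\psi(X)]=\frac{p-p_0}{2p_0}.
\]
For $0\le\pm x\le1$ we have $R(x)=R(0)-2\mu x+a_\pm(p)x^2$, where
\[
a_+(p)=\kappa p+1-p,\qquad a_-(p)=\kappa p+(\kappa+1)(1-p)/2 .
\]
The expectile lies in $[-1,1]$ and has the sign of $\mu$. Therefore $\D_\tau(Q_p)=R(0)-\Gamma$, where $\Gamma=\mu^2/a_\pm(p)$ and the subscript is the sign of $p-p_0$.

Write $p=\sin^2\theta$ for $\theta\in\R$, and put $\theta_0=\arcsin\sqrt{p_0}$ and $y=(\theta-\theta_0)/\sqrt{p_0}$. Taylor's formula gives
\[
\Big|\frac{p-p_0}{p_0}-2\sqrt{1-p_0}\;y\Big|\le y^2 .
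\]
For $|y|\le1$, the difference $p-p_0$ thus has the sign of $y$. Since $\kappa p_0\le1/2$, we also have $|a_\pm(p)-a_\pm(p_0)|\le C|y|$ there, and $a_\pm\ge1$. For $|y|\ge1$ we have $0\le\Gamma\le R(0)\le1+|y|+y^2/2$. Together these facts give, for all real $y$,
\begin{equation}\label{kink}
|\Gamma-A_+y_+^2-A_-y_-^2|\le C|y|^3,\qquad A_\pm=\frac{1-p_0}{a_\pm(p_0)}.
\end{equation}
Direct calculation gives $A_+=2/3$ and $A_-=2/(\kappa+2)$, so $A_+-A_-\ge1/6$.

\emph{Step 2: the two laws.} Fix a smooth function $\chi\ge0$ with compact support in $(1,2)$ and $2\int\chi(\omega)\omega^{-3}d\omega=1$. Put
\[
k_1(x)=\int\chi(\omega)e^{i\omega x}\,d\omega,\qquad k=-\im k_1 .
\]
The function $k$ is an odd Schwartz function, and $\int e^{i\omega x}k(x)\,dx=0$ for $|\omega|\le1$. Since $\int_0^\infty x^2e^{-\varepsilon x}\sin(\omega x)\,dx\to-2\omega^{-3}$ as $\varepsilon\downarrow0$, uniformly in $\omega\in[1,2]$, we obtain
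\[
\int x_+^2k(x)\,dx=1,\qquad\int x_-^2k(x)\,dx=-1 .
\]
Set $\theta=\theta_0+x/\Omega$. Let $\Pi_1$ and $\Pi_0$ be the laws of $Q_{\sin^2\theta}$ when $x$ has density proportional to the positive and the negative part of $k$, respectively. The two normalizing constants are equal and absolute. The degenerate distribution $Q_1$ has probability zero.

Here $y=\delta x$ with $\delta^2=(2\kappa+1)/\Omega^2$. As a function of $x$, $R(0)$ contains only the frequencies $0$ and $\pm2/\Omega$, so it is orthogonal to $k$. By \eqref{kink},
\[
-\int\D_\tau(Q_{\sin^2\theta})\,k(x)\,dx\ge\frac{\delta^2}6-C\delta^3\ge\frac{\delta^2}{12},
\]
provided $C_0$ is large enough. This is the first assertion.

\emph{Step 3: the laws of the sample.} For $A\subseteq\{-1,0,1\}^n$, conditioning on the number of ones gives
\[
f(\theta):=Q_{\sin^2\theta}^{\otimes n}(A)=\sum_{j=0}^nt_j\binom nj\sin^{2j}\theta\,\cos^{2(n-j)}\theta,\qquad 0\le t_j\le1 .
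\]
This is a trigonometric polynomial with frequencies at most $2n$. If $\Omega\ge2n$, then $\int f(\theta_0+x/\Omega)k(x)\,dx=0$, and so $P_{\Pi_0}=P_{\Pi_1}$.

In general, for real $\theta$ and $h$,
\[
|f(\theta+ih)|\le\big(|\sin(\theta+ih)|^2+|\cos(\theta+ih)|^2\big)^n=\cosh^n(2h)\le e^{2nh^2}.
\]
Two integrations by parts give $|k_1(x+iv)|\le Ce^{-v/2}/(1+x^2)$ for $v\ge0$. Moving the line of integration to $\R+iv$, we find
\[
\Big|\int f(\theta_0+x/\Omega)k(x)\,dx\Big|\le\Big|\int f(\theta_0+x/\Omega)k_1(x)\,dx\Big|\le C\exp\Big(\frac{2nv^2}{\Omega^2}-\frac v2\Big).
\]
The choice $v=\Omega^2/(8n)$ gives the bound on the total variation distance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bias}]
For $\tau\ge2/3$ we have $\kappa\ge2$ and $\kappa\asymp1/(1-\tau)$. The upper bound follows from Theorem~\ref{upper} with $d=n_1$ if $\kappa\le n^2$, and from the estimator $T=0$ otherwise.

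For the lower bound, apply Lemma~\ref{priors} with $\Omega=\max\{C_0\sqrt\kappa,2n\}$. Suppose that $T$ has relative bias at most $\varepsilon$ for all nondegenerate distributions on $\{0,1/2,1\}$. Its absolute bias is then at most $\varepsilon$, because $\D_\tau\le1$. Its expectations under $P_{\Pi_0}$ and $P_{\Pi_1}$ agree. Hence $2\varepsilon\ge c\kappa/\Omega^2\ge c\min\{1,\kappa/n^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{panel}]
Put $\ell=\min\{n,\log N\}\ge1$ and $s=\kappa/n$. The claimed rate has the order of $\min\{1,s/\ell+N^{-1/2}\}$.

\emph{Upper bound.} Truncation to $[0,1]$ does not increase the error and makes it at most $1$. We may therefore assume that $s\le\ell$ and bound the untruncated estimator. The choice \eqref{choice} satisfies $\ell/50\le d\le\ell$ and $8^d\le8N^{1/10}$. By Theorem~\ref{upper}, the bias is at most $Cs/\ell$. It remains to bound the second moment of $\widehat\D_{n,d}$ uniformly over distributions $F$ on $[0,1]$.

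We start with the tail of $\rho_j=R(\xi_j)-\D_\tau(F)$. For $x\in[0,1]$ we have $R(x)\le1+g(x)$, where $g(x)=\kappa E[(X-x)_+]$ is continuous and nonincreasing. Let $t\ge6$. If $g(0)\le t$, then $g(\xi_j)>t$ is impossible. Otherwise choose $x_t\in(0,1]$ with $g(x_t)=t$, and put $Y_i=(X_i-x_t)_+\in[0,1]$. The event $g(\xi_j)>t$ implies $\xi_j<x_t$, and hence $\sum_{i\le j}Z_i(\kappa Y_i-1)\le0$. With $\beta=1/(2\kappa)\le1/4$, convexity in $Y_1$ gives
\[
E\big[e^{-\beta Z_1(\kappa Y_1-1)}\big]=E\Big[\frac1{1-\beta+Y_1/2}\Big]\le\frac{1-E[Y_1]/3}{1-\beta}\le\exp\Big(\frac{1-t/3}{\kappa}\Big)\le e^{-t/(6\kappa)}.
\]
By Markov's inequality, $\Pr(\rho_j>y)\le e^{-jy/(7\kappa)}$ for $y\ge7$. Therefore
\begin{equation}\label{rho}
E[\rho_j^2]=\int_0^\infty2y\Pr(\rho_j>y)\,dy\le14\Delta_j+98\kappa^2/j^2 .
\end{equation}

Next let $U_j=\widehat R(\xi_j)-\widehat R(e_\tau)$ for $m\le j\le n_1$. Given $\xi_j$, this variable has mean $\rho_j$. Since $0\le L_\tau\le\kappa$ on $[-1,1]$ and $n-n_1\ge n/2$, its conditional variance is at most $2s\{R(\xi_j)+\D_\tau(F)\}$. Hence
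\[
E[U_j^2]\le E[\rho_j^2]+2s(\Delta_j+2).
\]
We have $\kappa/j\le6ds\le6\ell s$. By \eqref{delta}, \eqref{rho} and $s\le\ell$, it follows that $E[U_j^2]\le C\ell^4s$. Similarly, $E[\widehat R(e_\tau)^2]\le1+2s$. Applying Minkowski's inequality to $\widehat\D_{n,d}=\widehat R(e_\tau)+\sum_i\lambda_iU_{im}$ gives
\[
\big(E[\widehat\D_{n,d}^2]\big)^{1/2}\le1+CN^{1/10}\ell^2\sqrt s .
\]
The same bound holds after mixing over $\Pi$. Thus the standard deviation of $\widehat\D_{n,d,N}$ is at most $N^{-1/2}+CN^{-2/5}\ell^2\sqrt s$. Since $\ell\le\log N$,
\[
N^{-2/5}\ell^2\sqrt s=\frac{\ell^{5/2}}{N^{3/20}}\Big(\frac s\ell\cdot\frac1{\sqrt N}\Big)^{1/2}\le C\Big(\frac s\ell+\frac1{\sqrt N}\Big).
\]

\emph{Lower bound.} We use Le Cam's two-point argument \citep[Chapter 2]{T09}. If $\mathrm{TV}(P_{\Pi_0}^{\otimes N},P_{\Pi_1}^{\otimes N})\le1/2$, then
\[
r_{n,N}(\tau)\ge|\overline\D_\tau(\Pi_1)-\overline\D_\tau(\Pi_0)|/8 .
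\]
First apply Lemma~\ref{priors} with
\[
\Omega=\max\big\{C_0\sqrt\kappa,\ \min\{2n,C_1\sqrt{n\log N}\}\big\}.
\]
For a large enough absolute constant $C_1$, we have $\mathrm{TV}(P_{\Pi_0},P_{\Pi_1})\le1/(2N)$. Hence $r_{n,N}(\tau)\ge c\kappa/\Omega^2\ge c\min\{1,s/\ell\}$.

Second, put $\delta=1/(8\sqrt N)$. Let $\Pi_0$ and $\Pi_1$ give mass $1/2-\delta$ and $1/2+\delta$, respectively, to the symmetric Bernoulli distribution, and the remaining mass to the point mass at $0$. The targets differ by at least $\delta/2$. The Kullback--Leibler divergence between the laws of the data is at most $16N\delta^2=1/4$, so Pinsker's inequality bounds their total variation distance by $1/2$. Hence $r_{n,N}(\tau)\ge c/\sqrt N$. The two lower bounds together give the result.
\end{proof}

\end{document}
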